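# A Mermin–Wagner law for evidence integration in spin networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrated Ising model of Tapinova et al. suggests that a decision circuit benefits from operating near a phase transition. Its neurons are connected all-to-all. We show that a locally wired sheet behaves differently at every phase transition. Consider Glauber dynamics on a two-dimensional network of bounded range and density, with arbitrary symmetric couplings, inhibition and temperature. We prove that its normalized response to a step of evidence, of any size, grows at most like $t/\ln t$. If decisions are made by integrating the population activity to a threshold, a sheet with large gain $G$ has a decision rate of at most $C/\ln G$. For weak evidence, the fully connected model reaches any gain with no such loss. We also find the best weak-evidence response on every finite connected vertex-transitive graph, allowing neurons with many levels. Up to constants that depend on the degree, it equals the number of sites visited by a random walk of mean duration $t$. As a by-product, the classical bound $\tau\ge\chi$ between correlation time and susceptibility improves to $\tau\ge c\chi\ln\chi$ for all such sheets.

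---

In the drift-diffusion account of a binary choice, evidence is accumulated until it reaches a threshold [1]. The Integrated Ising Model (IIM) of Tapinova et al. [2] places a recurrent spin network in front of the accumulator. From simulations and behavioral data, its authors argue that the brain holds this network close to a transition line. The network is fully connected, and its spatial organization is left out.

Near a transition a network amplifies its input, but it also slows down. For chemical receptors, Skoge, Meir and Wingreen found that these effects cancel in mean-field theory, while slowing down wins for the nearest-neighbor chain and square lattice [3]. A neural circuit has far more freedom than those models. It can mix excitation with inhibition, use unequal synapses and thresholds, or sit at a tricritical point. Can some such design amplify evidence without slowing the decision?

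Here we show that no sheet with local symmetric couplings can do so at large gain. The obstruction is the recurrence of the planar random walk, as in the Mermin–Wagner theorem [4], although no continuous symmetry is assumed. The bound is attained up to a constant, and the loss disappears in three dimensions, if neurons may have many levels. All proofs are in the Supplementary Information (SI).

## Theoretical model

We place $N$ neurons on a finite graph of maximal degree $\Delta$. Let $\mathrm{vol}(r)$ be the largest number of sites in a ball of radius $r$. The graph is a **sheet** with constant $K$ if
$$\mathrm{vol}(r)\le K(r+1)^2\quad\text{for all } r\ge0 .$$
This covers any arrangement in a plane or slab with bounded density and bounded connection length.

Each neuron $\sigma_x$ has finitely many states and an output $m_x(\sigma_x)\in[-1,1]$. A **network** on the graph is specified by
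$$\mathcal H=\mathcal H_0-\epsilon M,\qquad M=\sum_x m_x(\sigma_x), \tag{1}$$
where $M$ is not constant. Here $\mathcal H_0$ is any sum of real terms, each involving one neuron or a set of mutually adjacent neurons. The size, sign and spatial pattern of these terms are unrestricted.

We write $b=\epsilon/T$ for the evidence and $\mu_b\propto e^{-\mathcal H/T}$ for the equilibrium law. The dynamics is Glauber's: at rate 1, each neuron is resampled from its conditional law under $\mu_b$.

The IIM is the complete graph with $\sigma_x\in\{0,1\}$, two equal groups labeled by $s_x=\pm1$, and
$$\mathcal H_0=-\frac1N\sum_{x\ne y}s_xs_y\sigma_x\sigma_y+\eta\sum_x\sigma_x,\qquad m_x=s_x\sigma_x . \tag{2}$$
The first sum is over ordered pairs, and $\eta$ is the global inhibition. The one-sided bias $\epsilon_1$ of [2] amounts to $\epsilon=\epsilon_1/2$ together with a shift of $\eta$.

**Response.** Start from $\mu_0$, switch on $b>0$ at time zero, and let $\nu_t$ be the law at time $t$. The response is
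$$R_b(t)=\frac{\nu_t(M)-\nu_0(M)}{Nb},$$
and $R_0$ is its limit as $b\to0$. At $b=0$, the susceptibility $\chi$ and correlation time $\tau$ are defined in equilibrium by
$$N\chi=\operatorname{Var}M,\qquad N\chi\tau=\int_0^\infty\operatorname{Cov}(M_0,M_t)\,dt .$$

**Decisions.** The two alternatives are $\pm b$, and we take $+b$ to be the true one. The decision variable is
$$Y_t=\int_0^t(M_s-\bar M)\,ds+\zeta\sqrt N\,\mathcal B_t,\qquad \bar M=\tfrac12\big[\mu_b(M)+\mu_{-b}(M)\big]. \tag{3}$$
The independent Brownian motion $\mathcal B$ represents noise of strength $\zeta\ge0$ in the accumulator. This term is our addition. In [2], $\zeta=0$, and $\bar M=0$ by symmetry.

A decision is made when $Y$ reaches $\pm L$. We write Error for the probability of reaching $-L$ first, and RT for the mean decision time. The gain and the decision rate are
$$G=\frac{\mu_b(M)-\bar M}{Nb},\qquad Q=\frac1{Nb^2}\lim_{L\to\infty}\frac{\ln(1/\mathrm{Error})}{\mathrm{RT}} . \tag{4}$$
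The limit exists and does not depend on the initial state (SI S5). As $b\to0$,
$$G\to\chi,\qquad Q\to Q_0=\frac{\chi^2}{\chi\tau+\zeta^2/2}. \tag{5}$$
In this limit $Q_0$ fixes the whole speed-accuracy curve, since at any fixed error level
$$\mathrm{RT}\sim\frac{1-2\,\mathrm{Error}}{Nb^2Q_0}\,\ln\frac{1-\mathrm{Error}}{\mathrm{Error}} . \tag{6}$$

## Properties of evidence integration in local networks

An ideal integrator answers a step of evidence with a ramp of constant slope. In a sheet, the mean slope must decay.

**Theorem 1.** Every network on a sheet satisfies
$$R_b(t)\le\frac{Ct}{\ln(2+t)}\qquad\text{for all } b>0,\ t\ge0, \tag{7}$$
where $C$ depends only on $K$.

The constant does not depend on the network size, the couplings, the inhibition, the temperature or the number of states. The bound therefore holds even if the network is redesigned for each $t$.

The reason is that a neuron's output has variance at most 1. In two dimensions, sustaining a given slope up to time $t$ requires a proportional share of this variance from every dyadic length scale below $\sqrt t$. There are of order $\ln t$ such scales.

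For weak evidence we can treat any geometry. Define
$$\gamma(t)=\sum_{k=0}^{\lfloor t\rfloor}\frac1{\mathrm{vol}(\sqrt k)} .$$
On a vertex-transitive graph, let $\mathrm{Ran}(t)$ be the mean number of distinct sites visited by a simple random walk whose number of steps is geometric on $\{0,1,\dots\}$ with mean $t$.

**Theorem 2.** The following hold with $C$ depending only on $\Delta$.

(a) Every network on every finite graph satisfies
$$R_0(t)\le \frac{Ct}{\gamma(t)}\quad(t\ge0),\qquad \chi\le \frac{C\tau}{\gamma(\tau)} . \tag{8}$$

(b) On a connected vertex-transitive graph, for every $t\ge1$,
$$\tfrac18\,\mathrm{Ran}(t)\ \le\ \sup_{\text{networks}}R_0(t)\ \le\ C\,\mathrm{Ran}(t). \tag{9}$$
The lower bound is achieved by a network of many-level neurons with pair couplings and outputs $\pm1$, for which $\chi\ge\mathrm{Ran}(t)/2$ and $\tau\le3t$.

The Cauchy–Schwarz inequality gives $\tau\ge\chi$ in every network [5]. On a sheet $\gamma(t)\ge c\ln(2+t)$, so (8) strengthens this to
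$$\tau\ge c\,\chi\ln(2+\chi), \tag{10}$$
with $c>0$ depending only on $K$. The conventional (van Hove) law $\tau\propto\chi$ thus fails in these networks whenever $\chi$ diverges. This includes critical points, tricritical points and disordered systems.

## Speed and accuracy of decisions in a sheet

**Theorem 3.** Let $b>0$. Every network satisfies $Q\le2G^2/\zeta^2$ when $\zeta>0$. Every network on a sheet satisfies, for all $\zeta\ge0$,
$$Q\le\frac{C}{\ln(2+G+\zeta)}, \tag{11}$$
where $C$ depends only on $K$.

The first inequality gives a reason to approach a transition. To keep $Q$ of order one, the network needs a gain of order $\zeta$. The second shows that a sheet pays for this gain with slower decisions. Even with a noiseless accumulator, $Q$ tends to zero along any sequence of sheets with fixed $K$ and diverging gain.

Theorems 2 and 3 determine the optimum over all networks on periodic lattices. The entries below hold up to constant factors, for $t,\zeta\ge2$ and sufficiently large lattices (SI S6).

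| Lattice | Largest response $R_0(t)$ | Largest decision rate $Q_0$ |
|---|---|---|
| $d=1$ | $\sqrt t$ | $\zeta^{-2/3}$ |
| $d=2$ | $t/\ln t$ | $1/\ln\zeta$ |
| $d\ge3$ | $t$ | $1$ |

In particular, the logarithms in (7) and (11) cannot be improved.

## Comparison with earlier bounds

The bound $\tau\ge\chi$ is due to Abe and Hatano and to Halperin [5]. It shows that coupling cannot raise $Q_0$ above a constant, but it allows any gain at no cost. Ref. [3] computed the cost exactly for the Ising ring, and estimated it for the square lattice from simulations and critical exponents. Theorem 2 bounds the cost for all couplings at once.

Masaoka, Soejima and Watanabe [6], building on Gosset and Huang [7], proved the dynamic exponent bound $z\ge2$ for local reversible dynamics with power-law correlations. That result compares the slowest relaxation time with the squared correlation length $\xi^2$. In the plane, $\xi^2$ is also the trivial upper estimate for $\chi$. It therefore yields a loss only when the anomalous dimension is known to be positive. Our bounds need no information about correlations and concern the activity that is actually read out. Theorems 1 and 3 also go beyond linear response.

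Our proofs borrow three ideas. The first is the detectability lemma [8], which also underlies [6,7]. The second is the spreading of a cost over many length scales, familiar from proofs of the Mermin–Wagner theorem [9]. The third is the free-energy method, with which Holley and Stroock showed that stationary measures are Gibbs in one and two dimensions [10]. The new step is a splitting of $M$ into a nearly conserved part and a local part, valid for every interaction (SI S2).

## Special properties of the fully connected network

Put $\kappa=\cosh(\eta/T)$ and $\lambda=1-1/[T(1+\kappa)]$. The second-order line of the IIM is $\lambda=0$ with $1\le\kappa\le2$, and it ends at the tricritical point $\kappa=2$.

**Proposition 4.** In the IIM, fix $T$ and $\eta$ with $\kappa\le2$ and $\lambda>0$. As $N\to\infty$,
$$\chi\to\frac1{2(1+\kappa)\lambda},\qquad \tau\to\frac1\lambda,\qquad Q_0\to\frac1{2(1+\kappa)}\cdot\frac1{1+(1+\kappa)\zeta^2\lambda^2}. \tag{12}$$

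This is a rigorous version, with inhibition, of the mean-field calculation in [3]. The first factor in $Q_0$ is at least $1/6$. It equals the rate of uncoupled neurons feeding a noiseless accumulator. Approaching any point of the line, including the tricritical point, therefore removes the effect of the accumulator noise. By Theorem 3, no sheet can do this when $\zeta$ is large.

A related advantage of all-to-all criticality, for the readout of a single node, was found in [11]. The effect of a finite observation time on the best distance from criticality is studied in [12].

## Discussion

We have shown that the value of criticality for an integrate-to-threshold decision depends on the wiring. For weak evidence, a large fully connected network can amplify without loss. A sheet with local symmetric couplings cannot, however its inhibition is tuned. In this respect the all-to-all assumption of the IIM is essential.

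The results have three limits. First, the constants grow with the connection range and the logarithm is slow, so we make no numerical prediction for cortex. Second, the proofs use detailed balance, and Theorem 3 concerns the accumulator (3). Asymmetric synapses, studied for receptors in [13], and other decoders are not covered. Third, the upper bounds apply to binary neurons, but our optimal networks use many levels. Whether binary neurons with pair couplings attain the entries of the table for $d\ge2$ is not settled here.

---

# Supplementary Information

## S1. Notation and the sweep

Constants $C,c>0$ depend only on $\Delta$, or only on $K$ for a sheet (where $\Delta\le4K$). We write $d(x,y)$ for graph distance, $B(x,r)$ for closed balls and $q=\Delta+1$. For integers $r,s\ge0$ we have $\mathrm{vol}(r+s)\le q^s\,\mathrm{vol}(r)$. In S1–S4, norms and inner products refer to $\mu=\mu_0$.

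Let $\Pi_S$ be conditional expectation under $\mu$ given the neurons outside $S$, and let $\Pi_z=\Pi_{\{z\}}$. These orthogonal projections have three properties, the last two by the locality of $\mathcal H_0$.

1. $\Pi_{S'}\Pi_S=\Pi_{S'}$ when $S\subset S'$.
2. $\Pi_y$ and $\Pi_z$ commute unless $y$ and $z$ are adjacent.
3. If $f$ depends only on the sites in $U$, then $\Pi_Sf$ depends only on sites outside $S$ that lie in $U$ or are adjacent to $S$. If $U\cap S=\emptyset$, then $\Pi_Sf=f$.

The generator at $b=0$ is $\mathcal L=-\sum_z(1-\Pi_z)$. Let $\sigma^z$ be $\sigma$ with neuron $z$ resampled. Define
$$\Gamma f(\sigma)=\sum_z\mathbb E\big[(f(\sigma^z)-f(\sigma))^2\,\big|\,\sigma\big],\qquad \mathcal E(f)=\tfrac12\mu(\Gamma f)=\sum_z\|(1-\Pi_z)f\|^2 .$$
The same objects for $\mu_b$ are denoted $\mathcal L_b$, $\Gamma_b$ and $\mathcal E_b$. For $b>0$, the evidence multiplies each resampling probability by at most $e^{2b}$, so $\Gamma_bf\le e^{2b}\Gamma f$.

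Color the graph with $q$ colors so that adjacent sites differ. The **sweep** $A$ applies every $\Pi_z$ once, color by color.

Factors of one color commute. Those outside the current dependence set act trivially, and the others enlarge it by at most one step. Hence, if $f$ depends only on $U$, then $Af$ depends only on sites within distance $q$ of $U$. Moreover, all factors at distance $q$ or more from $U$ may be omitted.

**Lemma S1** (detectability lemma [8]). For every $f$,
$$\mathcal E(Af)\le\Delta^2\big(\|f\|^2-\|Af\|^2\big).$$

*Proof.* Let $z_1,\dots,z_N$ be the order of the sweep. Put $f_0=f$, $f_k=\Pi_{z_k}f_{k-1}$ and $e_k=\|f_{k-1}-f_k\|$. By Pythagoras, $\sum_ke_k^2=\|f\|^2-\|Af\|^2$.

Fix $z$. The norm $\|(1-\Pi_z)f_k\|$ vanishes just after $z$ is visited. By property 2, it cannot increase at a later step $k$ unless $z_k$ is adjacent to $z$. In that case it increases by at most $e_k$. Thus
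$$\|(1-\Pi_z)Af\|^2\le\Delta\sum_{k:\,z_k\sim z}e_k^2 .$$
Summing over $z$ proves the lemma. ∎

## S2. Splitting the population activity

For a site $x$ and an integer $r\ge0$, define
$$u_{x,r}=\Pi_{B(x,r)}m_x,\qquad F_{x,r}=Au_{x,r}.$$
Both are bounded by 1 in absolute value. The function $u_{x,r}$ depends only on the sites at distance $r+1$ from $x$. By the locality of the sweep,
$$F_{x,r}\text{ depends only on sites } z \text{ with } |d(x,z)-r-1|\le q. \tag{S1}$$
Only factors inside $B(x,r+q)$ are needed to form $F_{x,r}$. Property 1 therefore gives
$$\Pi_{B(x,r+q)}F_{x,r}=u_{x,r+q}. \tag{S2}$$

**Lemma S2** (sum rule). For $n\ge1$, let $\ell=n+q$ and $W_x=\sum_{r<n}\Gamma F_{x,r}$. Then $W_x$ depends only on $B(x,\ell+1)$, and at every configuration
$$0\le W_x\le C\,\mathrm{vol}(\ell),\qquad \Pi_{B(x,\ell)}W_x\le2q\Delta^2 .$$

*Proof.* By (S1), only updates at sites $z\in B(x,\ell)$ contribute to $W_x$. Each such site contributes for at most $2q+1$ values of $r$, and each contribution is at most 4. This gives the dependence set and the first bound.

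For the second bound, condition $\mu$ on any configuration outside $B(x,\ell)$. The result is a network on $B(x,\ell)$ with the same projections $\Pi_S$ for $S\subset B(x,\ell)$. Its sweep produces the same functions $F_{x,r}$ for $r<n$. In this conditioned network, Lemma S1 and (S2) give
$$\mathcal E(F_{x,r})\le\Delta^2\big(\|u_{x,r}\|^2-\|F_{x,r}\|^2\big)\le\Delta^2\big(\|u_{x,r}\|^2-\|u_{x,r+q}\|^2\big).$$
The sum over $r<n$ telescopes and is at most $q\Delta^2$. ∎

We now average over scales. Fix an integer $J\ge0$, take $n=2^{J+1}$, and set
$$g=\sum_{j=0}^J\frac{4^j}{\mathrm{vol}(2^{j+2})},\qquad \alpha_j=\frac{4^j}{g\,\mathrm{vol}(2^{j+2})}.$$
Put $w_r=2^{-j}\alpha_j$ for $2^j\le r<2^{j+1}$ with $0\le j\le J$, and $w_r=0$ otherwise. Then $\sum_rw_r=1$, so $M=f+h$ with
$$f=\sum_{x,r}w_rF_{x,r},\qquad h=\sum_{x,r}w_rh_{x,r},\qquad h_{x,r}=m_x-F_{x,r}.$$
By (S1) and (S2), $h_{x,r}$ depends only on $B(x,r+q+1)$ and satisfies
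$$|h_{x,r}|\le2,\qquad \Pi_{B(x,r+q)}h_{x,r}=0. \tag{S3}$$

**Lemma S3.** At every configuration, $\Gamma f\le(C/g)\sum_xW_x$. Moreover,
$$\mathcal E(f)\le CN/g,\qquad \|h\|^2\le CN4^J/g .$$

*Proof.* An update at $z$ can change $F_{x,r}$ only for the pairs $(x,r)$ allowed by (S1). At most $(2q+1)\,\mathrm{vol}(2^{j+1}+q)$ of these pairs have $2^j\le r<2^{j+1}$. The sum of $w_r^2$ over the allowed pairs is therefore at most
$$C\sum_j\alpha_j^2\,4^{-j}\,\mathrm{vol}(2^{j+2})=C/g .$$
By Cauchy–Schwarz,
$$\big(f(\sigma^z)-f(\sigma)\big)^2\le\frac Cg\sum_{x}\sum_{r<n}\big(F_{x,r}(\sigma^z)-F_{x,r}(\sigma)\big)^2 .$$
Averaging over the update and summing over $z$ bounds $\Gamma f$. Lemma S2 then bounds $\mathcal E(f)$.

By (S3), $h_{x,r}$ and $h_{y,r}$ are orthogonal when $d(x,y)>2r+2q+1$. Thus $\|\sum_xh_{x,r}\|^2\le4N\,\mathrm{vol}(2r+2q+1)$. By convexity,
$$\|h\|^2\le CN\sum_j\alpha_j\,\mathrm{vol}(2^{j+2})\le CN4^J/g.\qquad∎$$

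## S3. Weak evidence: proof of Theorem 2(a)

Write $\mu=\mu_b\,[1-b(M-\mu(M))+O(b^2)]$ and use the stationarity of $\mu_b$. This gives the fluctuation-dissipation relation
$$NR_0(t)=\langle M,(1-e^{t\mathcal L})M\rangle=N\chi-\operatorname{Cov}(M_0,M_t). \tag{S4}$$
The operator $1-e^{t\mathcal L}$ is nonnegative and is bounded above by both $1$ and $-t\mathcal L$. Since $\mathcal E(M)\le N$, we get $R_0(t)\le t$. This settles $t<1$, where $\gamma(t)=1$.

For $t\ge1$, choose $J$ with $4^J\le t<4^{J+1}$. Lemma S3 gives
$$NR_0(t)\le2t\,\mathcal E(f)+2\|h\|^2\le CNt/g .$$
In $\gamma(t)$, the terms with $k<16$ sum to at most $16\le16\,\mathrm{vol}(4)\,g$. The terms with $4^{j+2}\le k<4^{j+3}$ sum to at most $48\cdot4^j/\mathrm{vol}(2^{j+2})$. Hence $\gamma(t)\le Cg$, which proves the first bound in (8).

The covariance in (S4) is nonnegative and nonincreasing, with integral $N\chi\tau$. At $t=2\tau$ it is therefore at most $N\chi/2$. It follows that $\chi\le2R_0(2\tau)\le C\tau/\gamma(\tau)$. ∎

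## S4. Evidence of any strength: proof of Theorem 1

We first carry equilibrium estimates over to other laws. Let $\mathrm{KL}$ denote relative entropy.

**Lemma S4.** Suppose that, for each site $x$, the function $X_x$ depends only on $B(x,\ell+1)$ and satisfies $|X_x|\le a$ and $\Pi_{B(x,\ell)}X_x=0$. Put $k=\mathrm{vol}(2\ell+1)$. Then every law $\nu$ satisfies
$$\nu\Big(\sum_xX_x\Big)\le a\sqrt{2kN\,\mathrm{KL}(\nu|\mu)} .$$

*Proof.* Divide the sites greedily into $k$ classes, with mutual distances at least $2\ell+2$ within each class. For one class, condition $\mu$ on the neurons outside its balls $B(x,\ell)$. The variables $X_x$ of that class are then independent and centered. Hoeffding's lemma within classes and Hölder's inequality across them give
$$\ln\mu\big(e^{s\sum_xX_x}\big)\le kNa^2s^2/2 .$$
Apply the entropy inequality $s\,\nu(X)\le\mathrm{KL}(\nu|\mu)+\ln\mu(e^{sX})$ and optimize over $s>0$. ∎

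**Free-energy balance.** Let $\delta(t)=\nu_t(M)-\nu_0(M)\le2N$ and $\rho_t=\nu_t/\mu_b$. The inequality $(x-y)(\ln x-\ln y)\ge4(\sqrt x-\sqrt y)^2$ gives
$$\frac{d}{dt}\mathrm{KL}(\nu_t|\mu_b)\le-4\,\mathcal E_b(\sqrt{\rho_t}).$$
Also $\mathrm{KL}(\nu|\mu_b)=\mathrm{KL}(\nu|\mu)-b\,\nu(M)+\text{const}$. Integrating from $\nu_0=\mu$ yields
$$\mathrm{KL}(\nu_t|\mu)+4\int_0^t\mathcal E_b(\sqrt{\rho_s})\,ds\le b\,\delta(t). \tag{S5}$$

**Change of an observable.** For any function $\phi$, detailed balance gives
$$\frac d{ds}\nu_s(\phi)=-\frac12\sum_z\mathbb E_{\mu_b}\big[(\rho_s(\sigma^z)-\rho_s(\sigma))(\phi(\sigma^z)-\phi(\sigma))\big].$$
Factor $\rho'-\rho=(\sqrt{\rho'}-\sqrt\rho)(\sqrt{\rho'}+\sqrt\rho)$ and use $(\sqrt{\rho'}+\sqrt\rho)^2\le2(\rho+\rho')$. By Cauchy–Schwarz, the square of the derivative is at most $2\,\mathcal E_b(\sqrt{\rho_s})\,\nu_s(\Gamma_b\phi)$. Together with (S5), this gives
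$$|\nu_t(\phi)-\nu_0(\phi)|^2\le\frac{b\,\delta(t)}2\int_0^t\nu_s(\Gamma_b\phi)\,ds. \tag{S6}$$
For $\phi=M$ we have $\Gamma_bM\le4N$, so
$$R_b(t)\le2t. \tag{S7}$$

**The main estimate.** Take the splitting $M=f+h$ for any $J$, with $\ell=2^{J+1}+q$ and $k=\mathrm{vol}(2\ell+1)$. We claim that
$$R_b(t)\le C\,(t/g+k^3). \tag{S8}$$
If $b>k^{-3}$, this follows from $\delta(t)\le2N$. So assume $b\le k^{-3}$.

By (S5), $\mathrm{KL}(\nu_s|\mu)\le2Nb$ for all $s$. Apply Lemma S4 to $X_x=W_x-\Pi_{B(x,\ell)}W_x$, for which $a=Ck$. With Lemma S2, this gives
$$\nu_s\Big(\sum_xW_x\Big)\le2q\Delta^2N+CNk\sqrt{kb}\le CN .$$
Lemma S3 now yields $\nu_s(\Gamma_bf)\le CN/g$. By (S6),
$$\nu_t(f)-\nu_0(f)\le C\sqrt{Nb\,\delta(t)\,t/g}.$$

Next apply Lemma S4 to $X_x=\sum_rw_rh_{x,r}$, which is allowed by (S3). Since $\nu_0(h)=0$, (S5) gives
$$\nu_t(h)-\nu_0(h)\le C\sqrt{Nb\,\delta(t)\,k}.$$
The two left sides add up to $\delta(t)$. Hence $\delta(t)\le CNb\,(t/g+k)$, and (S8) follows.

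On a sheet, $g\ge c(J+1)$ and $k\le C4^J$. For $t\ge1$, take the largest $J$ with $4^{6J}\le t$. Then $k^3\le C\sqrt t$ and $g\ge c\ln(2+t)$, so (S8) implies (7). For $t<1$, use (S7). ∎

## S5. Decisions: proof of Theorem 3

**The decision rate.** We use Wald's martingale method [14]. Put $v=NbG>0$. Let $\Lambda(\theta)$ be the top eigenvalue of the operator
$$\mathcal L_b-\theta(M-\bar M)+\theta^2\zeta^2N/2,$$
which is self-adjoint in $L^2(\mu_b)$. The function $\Lambda$ is convex, with $\Lambda(0)=0$ and $\Lambda'(0)=-v$. It tends to $+\infty$ with $\theta$, because $M<\bar M$ at some configuration. From now on, $\theta$ denotes its unique positive root and $\psi>0$ the corresponding eigenfunction.

Let $u$ solve $-\mathcal L_bu=M-\bar M-v$. Both
$$Y_t-vt+u(\sigma_t)\qquad\text{and}\qquad\psi(\sigma_t)e^{-\theta Y_t}$$
are martingales. The first shows that RT is finite. Optional stopping in both gives, as $L\to\infty$ and from any initial state,
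$$v\,\mathrm{RT}=L(1-2\,\mathrm{Error})+O(1),\qquad \ln(1/\mathrm{Error})=\theta L+O(1).$$
Hence
$$Q=\theta v/(Nb^2). \tag{S9}$$

For small $b$ and $s$, second-order perturbation theory gives
$$\Lambda(s)=-sv+s^2N(\chi\tau+\zeta^2/2)+O\big(s^2(|s|+b)\big).$$
Since $v\sim N\chi b$, we get $\theta\sim\chi b/(\chi\tau+\zeta^2/2)$, which proves (5). If $b\to0$ with $\theta L$ fixed, then $\psi$ tends to a constant and $u$ stays bounded. The same two martingales give $\mathrm{Error}\to1/(1+e^{\theta L})$, and (6) follows.

**Upper bounds.** For every law $\nu=\rho\mu_b$, the Rayleigh principle with trial function $\sqrt\rho$ gives
$$0=\Lambda(\theta)\ge-\mathcal E_b(\sqrt\rho)-\theta\,\nu(M-\bar M)+\theta^2\zeta^2N/2. \tag{S10}$$
Taking $\rho=1$ yields $\theta\le2v/(\zeta^2N)$, that is, $Q\le2G^2/\zeta^2$.

On a sheet we obtain a second trial law by reversing the evidence. Start from $\mu_{-b}$ and run the dynamics $\mathcal L_b$. This is a step of size $2b$ for the network with base Hamiltonian $\mathcal H_0+\epsilon M$, so S4 applies to the resulting laws $\nu_s=\rho_s\mu_b$.

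Put $t=G/8$. By (S7), for all $s\le t$,
$$\nu_s(M-\bar M)\le-v+4Nbs\le-v/2 .$$
By (S5) and Theorem 1, some $s\le t$ satisfies
$$\mathcal E_b(\sqrt{\rho_s})\le \frac{CNb^2}{\ln(2+t)} .$$
Inserting this law in (S10) gives $\theta v/2\le CNb^2/\ln(2+t)$. By (S9), $Q\le C/\ln(2+G)$.

This already implies (11) if $\zeta\le1$ or $\zeta\le G^2$. In the remaining case $G<\sqrt\zeta<\zeta$, and $Q\le2G^2/\zeta^2\le2/\zeta$ implies (11). ∎

## S6. Optimal networks: proof of Theorem 2(b)

Let $P$ be the transition matrix of the simple random walk. Put
$$a=\frac t{t+1},\qquad \mathsf G=(a^{-1}-P)^{-1}.$$
The matrix $\mathsf G$ is symmetric and has nonnegative entries. Its rows sum to $t$, and its diagonal entries have a common value $\mathsf g$. The geometrically stopped walk from $x$ visits $y$ with probability $\mathsf G(x,y)/\mathsf g$. Thus
$$\mathrm{Ran}(t)=t/\mathsf g .$$

**Upper bound.** By Theorem 2(a), it suffices to show $\mathsf g\le32\Delta\,\gamma(t)$. The argument is standard [15], and we include it for completeness.

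For functions $\varphi$ on the sites, use the counting norm and put
$$\mathcal D(\varphi)=\langle\varphi,(a^{-1}-P)\varphi\rangle=\frac1\Delta\sum_{\text{edges }xy}(\varphi_x-\varphi_y)^2+\frac{\|\varphi\|^2}t .$$
Fix an integer $r\ge1$. Join each ordered pair at distance at most $r$ by a uniformly chosen shortest path. By transitivity, each site lies on at most $(r+1)\,\mathrm{vol}(r)$ of these paths on average. Cauchy–Schwarz along each path gives
$$\sum_{d(x,y)\le r}(\varphi_x-\varphi_y)^2\le r(r+1)\,\mathrm{vol}(r)\,\Delta\,\mathcal D(\varphi).$$
If $\varphi$ is supported on at most $\mathrm{vol}(r)/2$ sites, the left side is at least $\mathrm{vol}(r)\|\varphi\|^2/2$. In that case $\|\varphi\|^2\le4\Delta r^2\,\mathcal D(\varphi)$.

Now take $\varphi=\mathsf G(x,\cdot)$, for which $\mathcal D(\varphi)=\varphi_x=\mathsf g$. List its values as $l_1\ge l_2\ge\dots$, padded with zeros. For $k\ge0$, define
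$$\delta_k=l_{2^k}-l_{2^{k+1}},\qquad \varphi^{(k)}=\min\{(\varphi-l_{2^{k+1}})_+,\ \delta_k\}.$$
These layers are nonnegative, nondecreasing functions of $\varphi$ and sum to $\varphi$. Hence $\sum_k\mathcal D(\varphi^{(k)})\le\mathsf g$.

Let $r_k$ be the least integer with $\mathrm{vol}(r_k)\ge2^{k+2}$, or $\infty$ if there is none. Since $\varphi^{(k)}$ is supported on fewer than $2^{k+1}$ sites,
$$2^k\delta_k^2\le\|\varphi^{(k)}\|^2\le4\Delta\min(r_k^2,t)\,\mathcal D(\varphi^{(k)}).$$
By Cauchy–Schwarz,
$$\mathsf g^2\le\Big(\sum_k\delta_k\Big)^2\le4\Delta\,\mathsf g\sum_k2^{-k}\min(r_k^2,t).$$
Finally, $\min(r_k^2,t)$ is at most the number of integers $0\le i\le t$ with $\mathrm{vol}(\sqrt i)<2^{k+2}$. Summing first over $k$ bounds the last sum by $8\gamma(t)$, as required.

**Lower bound.** We use the following criterion [16]. If a finite reversible chain has a coupling that contracts the mean distance at rate $\lambda'$ in some metric, then its spectral gap is at least $\lambda'$. For a path metric, it is enough to check neighboring configurations.

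Let each $\sigma_x$ take values in a symmetric, evenly spaced grid in $[-\Phi,\Phi]$ that omits zero. Set
$$\mathcal H_0/T=\tfrac12\mathcal D(\sigma),\qquad m_x=\operatorname{sign}\sigma_x .$$
As the mesh tends to zero and then $\Phi\to\infty$, the law $\mu$ converges to the centered Gaussian with covariance $\mathsf G$. By the arcsine formula for the signs of a Gaussian pair,
$$\chi\to\frac2\pi\sum_y\arcsin\frac{\mathsf G(x,y)}{\mathsf g}\ \ge\ \frac2\pi\,\mathrm{Ran}(t).$$
We can therefore fix $\Phi$ so that $\chi\ge\mathrm{Ran}(t)/2$ for all fine meshes.

The conditional law of $\sigma_x$ is proportional to $\exp(-\sigma_x^2/2a+y\sigma_x)$, where $y=(P\sigma)_x$. It increases stochastically with $y$, and the derivative of its mean equals its variance. As the mesh tends to zero, this variance converges uniformly for $|y|\le\Phi$ to that of a truncated Gaussian, which is at most $a$.

Couple two copies by updating the same site monotonically. Since $P$ is doubly stochastic, $\sum_x|\sigma_x-\sigma_x'|$ contracts in mean at rate at least $1-a-o(1)$. As $1-a\ge1/(2t)$, the gap is at least $1/(3t)$ for a fine mesh. Hence $\tau\le3t$, and (S4) gives
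$$R_0(t)\ge(1-e^{-1/3})\,\chi\ge\mathrm{Ran}(t)/8.\qquad∎$$

**Lattices.** The bounds just proved, together with Theorem 2(a), show that $\mathrm{Ran}(t)$ is comparable to $t/\gamma(t)$. On a periodic lattice of side at least $\sqrt t$, $\gamma(t)$ is of order $\sqrt t$, $\ln t$ and $1$ for $d=1$, $d=2$ and $d\ge3$. This gives the response column of the table.

By (5), $1/Q_0=\tau/\chi+\zeta^2/(2\chi^2)$. For the network above, this is at most $6t/\mathrm{Ran}(t)+2\zeta^2/\mathrm{Ran}(t)^2$. The choices $t=\zeta^{4/3}$, $\zeta\ln\zeta$ and $\zeta$ attain the three stated rates.

Conversely, for $d=1$, (8) gives $\tau\ge c\chi^2$, so $1/Q_0\ge c\chi+\zeta^2/(2\chi^2)\ge c\zeta^{2/3}$. For $d=2$, use Theorem 3. For $d\ge3$, use $\tau\ge\chi$.

## S7. The fully connected network: proof of Proposition 4

Put $p(y)=1/(1+e^{\eta/T-y})$ and $y=2M/(NT)$. Under (2), neuron $x$ is resampled to "on" with probability
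$$p_x=p\Big(s_xy-\frac{2\sigma_x}{NT}\Big),$$
which does not depend on $\sigma_x$. Define $F(y)=p(y)-p(-y)$. Then
$$F(y)=\frac{\sinh y}{\kappa+\cosh y},\qquad F'(y)=\frac{\kappa\cosh y+1}{(\kappa+\cosh y)^2}.$$
The derivative of $F'$ with respect to $\cosh y$ has the sign of $\kappa^2-2-\kappa\cosh y$. This is nonpositive for $1\le\kappa\le2$. Hence $F'\le F'(0)=1/(1+\kappa)$.

Take two configurations that differ at one site, and couple their updates optimally. The disagreement is removed at rate 1. New disagreements appear at total rate
$$F'(y)/T+O(1/N)\le1-\lambda+O(1/N).$$
By the criterion in S6, the gap is at least $\lambda-O(1/N)$. Thus $\tau\le1/\lambda+o(1)$.

By symmetry, $\mu(M)=0$. The Poincaré inequality, applied to $M$ and then to $M^2$, gives $\mu(M^2)=O(N)$ and $\mu(M^4)=O(N^2)$. Also
$$-\mathcal LM=M-\tfrac N2F(y)+O(1)=\lambda M+O\big(1+|M|^3/N^2\big).$$
Multiplying by $M$ and averaging gives $\mathcal E(M)=\lambda N\chi+O(\sqrt N)$. On the other hand, $y\to0$ in probability, so
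$$\frac{\mathcal E(M)}N=\frac1N\sum_x\mu\big(p_x(1-p_x)\big)\to p(0)\big(1-p(0)\big)=\frac1{2(1+\kappa)} .$$
This identifies the limit of $\chi$.

Cauchy–Schwarz gives $\tau\ge N\chi/\mathcal E(M)\to1/\lambda$, which matches the upper bound on $\tau$. Substituting both limits in (5) proves (12). ∎
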